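# OPTIMAL PRIORITY ASSIGNMENT FOR TWO CLASSES WITH CONVEX COSTS AND HARD CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## RESUME

Deux classes de clients se partagent, en temps discret, un serveur qui travaille dès qu'un client est présent. Les services sont géométriques et les vecteurs d'arrivées sont i.i.d., avec un moment exponentiel. Pour un coût et des contraintes séparables, convexes et à croissance polynomiale, une politique optimale suit une courbe de commutation monotone. Dans le cas quadratique, cette courbe est une droite. Nous donnons son équation pour tout coût, ou lagrangien, quadratique convexe.

## ABSTRACT

Two classes of customers share a nonidling server in discrete time. Services are geometric with class dependent rates. The arrival vectors are i.i.d. with an exponential moment, and their joint law is otherwise unrestricted. We minimize an average holding cost under finitely many constraints of the same type, all functions being separable and of polynomial growth.

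When the functions are convex, an optimal policy follows a monotone switching curve. When they are convex quadratics, the curve is exactly a straight line, at every load below one. For a convex quadratic cost or Lagrangian we find the line and the minimal cost explicitly. The optimal policy is the generalized *cμ rule* with each index shifted by a constant, which is computed from the mean maximum of a random walk.

The switching curve and the line carry over to convex delay costs, for independent geometric or Bernoulli arrivals and among head-of-line policies. With three classes, there may be no optimal index rule.

## KEYWORDS

Queueing Theory; Optimal Control; Convex Holding Costs; Second Moment Constraints; Restless Bandits; Wiener–Hopf Factorization.

## I. INTRODUCTION

Customers of classes 0 and 1 wait in an unlimited buffer for a single server, and time is slotted. During slot $t$ there arrive $A_i(t)$ customers of class $i$. The vectors $A(t)=(A_0(t),A_1(t))$ are i.i.d. and have a finite exponential moment. Their two components may be dependent and have means $\lambda_i>0$.

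In each slot the server attends to one nonempty class, if there is one. If class $i$ is chosen, one of its customers leaves with probability $\mu_i\in(0,1]$, independently of everything else. We write $B_i$ for the indicator of this departure and $N(t)=(N_0(t),N_1(t))$ for the line lengths at the start of slot $t$. Throughout,
$$\rho:=\lambda_0/\mu_0+\lambda_1/\mu_1<1 .$$

Let $h^j(n)=h^j_0(n_0)+h^j_1(n_1)$, $j=0,\dots,m$, be functions of polynomial growth. For a policy $u$, which may use the whole history and may randomize, put
$$C^j_n(u):=\limsup_t\,t^{-1}E_u\Big[\sum_{s=1}^t h^j(N(s))\,\Big|\,N(1)=n\Big].\tag{1.1}$$
The problem is to minimize $C^0_n(u)$ under the hard constraints
$$C^j_n(u)\le\alpha_j,\qquad j=1,\dots,m.\tag{1.2}$$

Nain and Ross [16] studied this problem for any number of classes, with a linear cost and a bound on one mean line length. They showed that it is optimal to toss a fixed coin between two static priority rules. Their argument rests on the fact that the *μc rule* [5] minimizes a linear Lagrangian. As soon as one also wishes to limit fluctuations, for instance through second moments, the Lagrangian is nonlinear and this starting point is lost.

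For convex costs, Van Mieghem [20] showed that the generalized *cμ rule*, which compares current marginal costs, is asymptotically optimal in heavy traffic. At a fixed load, Whittle indices have been proposed as heuristics [3], [15]; see also [4]. Ansell, Glazebrook, Mitrani and Niño-Mora [2] posed the two-class M/M/1 problem with second moment constraints and compared heuristics with semidefinite lower bounds. O'Keeffe [18] studied linear switching curves as heuristics for it.

For the related make-to-stock queue, where idling is also a decision, Ha [11] obtained monotone switching curves when the service rates are equal. Part of that curve was computed in [6], in a region where one cost is linear. Recently Gurushankar, Li, Harchol-Balter and Scheller-Wolf [10] found the best nondecreasing index policy when one class has a convex delay cost and the other a linear one. Apart from symmetric or degenerate cases, we know of no exact solution in which both costs are nonlinear.

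This paper gives such a solution. Consider the cost
$$h(n)=d_0n_0^2+b_0n_0+d_1n_1^2+b_1n_1,\qquad d_i\ge0,\quad d_0+d_1>0.\tag{1.3}$$
Put $a_i:=2\mu_id_i$. Let $S^i$ be the random walk, started at 0, with steps distributed as $a_i(A_i-B_i)-a_{1-i}A_{1-i}$. We prove that the average of (1.3) is minimized by serving the nonempty class with the larger index
$$I_i(n_i):=\mu_i\big[d_i(2n_i+2\lambda_i-1)+b_i\big]+\sum_{k\ge1}\frac{E\,(S^i_k)^+}{k}.\tag{1.4}$$
The series is the mean of the maximum of $S^i$. Unlike a Whittle index, it depends on the competing class.

We also prove the following.

- For convex $h^j_i$, any rates and any number of constraints, a feasible problem has an optimal policy that follows a monotone switching curve. Convexity for one class alone already gives a threshold in that class.
- If all the functions are convex and at most quadratic, there is an optimal policy that follows a straight line and randomizes only on it. This determines the form of the solution to the problem of [2].
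- For a general convex cost, the optimal decision is the sign of a weighted average of marginal costs over larger states. A local version of (1.4) gives this sign, except within an explicit error margin.

The proofs rest on one observation. Serving the classes in the order 0, 1 or in the order 1, 0 leads to the same distribution of states, so the advantage of one action over the other satisfies a closed equation. This is the interchange idea of [5], kept as an identity. The equation has the form of the monotone scheme of Engquist and Osher [7], and like that scheme it is best studied in an $\ell^1$ norm. We solve it with ladder variables, as was done for oscillating random walks by Kemperman [13] and for rested bandits by Kaspi and Mandelbaum [12]. A related one-dimensional control problem is treated in [17].

Section II derives the equation and Section III the structure of the optimal policy. The switching line is computed in Section IV. Section V covers the M/M/1 queue, nonpreemptive service and delay costs. The Appendix shows that index rules can fail with three classes.

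## II. EQUILIBRIUM BEHAVIOR

We view the queue as a controlled random walk $X$ on $\mathbf Z^2$, in a form that will also cover Section V. Class $i$ may be served at $x$ if $x_i\ge1$. Serving it costs $c(x,i)$, a function of polynomial growth, and adds to $x$ a fresh copy of a random vector $\xi^i$. A choice arises only on
$$\Lambda:=\{x:x_0\ge1,\ x_1\ge1\}.$$
The walk stops at the first time $\tau$ at which neither class can be served. We use three properties.

**(H1)** The components $\xi^0_1$ and $\xi^1_0$ are nonnegative and have positive means.

**(H2)** The $|\xi^i|$ have an exponential moment, and $Ew(\xi^i)<0$, $i=0,1$, for a linear form $w$ with positive coefficients. We scale $w$ so that
$$\kappa:=\max_iE\,e^{w(\xi^i)}<1 .$$

**(H3)** Once the system has emptied, time divides into cycles. A cycle consists of one costless idle slot, followed by the walk run from a random point $\zeta$ until $\tau$. The point $\zeta$ is independent of the observed past and has an exponential moment. Given the past, a cycle has mean length $1/(1-\rho)$ under every policy.

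For the model of Section I, take $X=N$, $\xi^i=A-B_ie_i$, $\zeta=A$ and $c(x,i)=h(x)$. Here $e_0,e_1$ are the unit vectors, and we subtract a constant so that $h(0)=0$. The workload $x_0/\mu_0+x_1/\mu_1$ has drift $\rho-1$ under both actions, which gives (H2) and the mean cycle length.

Let $V(x)$ be the least expected cost before $\tau$, starting from $x$. Put
$$Q_i(x):=c(x,i)+EV(x+\xi^i),\qquad \Delta:=Q_1-Q_0\ \text{ on }\Lambda .$$
Thus $\Delta>0$ favors class 0. We write $\Delta^\pm:=\max(\pm\Delta,0)$.

A stationary policy is a function $f:\Lambda\to[0,1]$ giving the probability of serving class 0. Its equilibrium probability $\pi_f(x)$, $x\in\Lambda$, is $1-\rho$ times the mean number of visits to $x$ in a cycle.

**Theorem 2.1.** *Assume (H1)–(H3).*

*i) $V$ has polynomial growth. Wherever some class can be served, $V=\min_iQ_i$, the minimum being over those classes.*

*ii) For every policy and initial state, the lower limit of the expected average cost is at least $C_{\min}:=(1-\rho)EV(\zeta)$. For a stationary policy the limit exists and equals*
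$$C(f)=C_{\min}+\sum_{x\in\Lambda}\pi_f(x)\big[f(x)\Delta^-(x)+(1-f(x))\Delta^+(x)\big].\tag{2.1}$$

*iii) For finitely many cost functions, the map $f\mapsto(C^j(f))_j$ is continuous under pointwise convergence, and its range is compact and convex.*

**Proof.** Start the walk at $X(0)=x$. The letters $K,p$ denote constants that do not depend on $x$ or on the policy. By (H2),
$$E[e^{w(X(t))};\tau>t]\le\kappa^te^{w(x)}.$$
A coordinate can decrease only while it is positive. Hence both coordinates of $X(t)$ are at least $-|x|-\eta t$, unless one of the first $t$ steps exceeds $\eta t$ in norm. Taking $\eta>0$ small, we get
$$P(\tau>t)\le K\exp(K|x|-t/K).$$
By the Cauchy–Schwarz inequality, the cost of step $t$ has $L^2$ norm at most $K(1+|x|+t)^pP(\tau>t)^{1/4}$. The sum of these norms converges uniformly over policies and is bounded by a polynomial in $|x|$.

Therefore $V$ is the limit of the optimal finite horizon costs, and i) follows by dominated convergence. Summing the increments of $V(X(t))$ shows that a policy with actions $i(t)$ has expected cost
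$$V(x)+E\sum_{t<\tau}(Q_{i(t)}-V)(X(t)).\tag{2.2}$$

Let $k_t\le t$ be the number of cycles begun by slot $t$. The lengths and absolute costs of the cycles have uniformly bounded second moments. So the initial segment and the last cycle contribute $O(\sqrt t)$ in expectation. The event $\{k_t\ge k\}$ is known when cycle $k$ begins. It follows that $Ek_t=(1-\rho)t+O(\sqrt t)$, and that the expected cost up to $t$ is at least $Ek_t\cdot EV(\zeta)-O(\sqrt t)$. For a stationary policy this cost is $Ek_t$ times the mean cycle cost, up to $O(\sqrt t)$. Together with (2.2), this proves ii).

Finite horizon costs are continuous in $f$, and the uniform convergence above makes $C(f)$ continuous. Since $[0,1]^\Lambda$ is compact, so is the range.

Convexity follows from the usual occupation measure argument [1]. Let $z(x,i)$ be a convex combination, over two stationary policies, of the mean numbers of times per cycle that class $i$ is served at $x$. Put $z(x):=\sum_iz(x,i)$, and let $f(x):=z(x,0)/z(x)$ where this is defined. If $P_f$ is the transition matrix killed at $\tau$, then $z=\mathrm{law}(\zeta)+zP_f$ on the states where the walk has not stopped. The measure $z$ is finite and $P_f^t1\to0$. Hence $z=\sum_t\mathrm{law}(\zeta)P_f^t$, which is the occupation measure of $f$. ∎

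By (2.1), the unconstrained problem amounts to finding the sign of $\Delta$. For $x\in\Lambda$ define
$$\gamma(x):=\big[c(x,1)+Ec(x+\xi^1,0)\big]-\big[c(x,0)+Ec(x+\xi^0,1)\big].$$
This is the cost of serving the classes in the order 1, 0 less the cost of the order 0, 1. In the model of Section I, with $\partial h_i(k):=h_i(k)-h_i(k-1)$,
$$\gamma(x)=\mu_0E\,\partial h_0(x_0+A_0)-\mu_1E\,\partial h_1(x_1+A_1).\tag{2.3}$$

We shall work on all the quadrants $\Lambda_x:=x+\mathbf N^2$, $x\in\Lambda$, where $\mathbf N=\{0,1,\dots\}$. Note that $\Lambda=\Lambda_{(1,1)}$. *A function on a quadrant is always extended by zero outside it.* For $v$ on $\Lambda_x$ put
$$\|v\|_x:=\sum_{z\in\mathbf N^2}e^{-w(z)}|v(x+z)|,\qquad \Psi v(y):=Ev^+(y+\xi^0)-Ev^-(y+\xi^1).$$

**Theorem 2.2.** *On each $\Lambda_x$, the map $\Psi$ is order preserving and is a contraction of modulus $\kappa$. Hence the equation*
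$$v=\gamma+\Psi v\quad\text{on }\Lambda_x\tag{2.4}$$
*has a unique solution of finite norm, denoted $\Delta_x$ or $\Delta_x[\gamma]$. On $\Lambda$ this solution is $\Delta$.*

**Proof.** Order preservation is clear. A change of variable gives $\|Ev(\cdot+\xi^i)\|_x\le\kappa\|v\|_x$. Therefore
$$\|\Psi v-\Psi v'\|_x\le\kappa\big(\|v^+-v'^+\|_x+\|v^--v'^-\|_x\big)=\kappa\|v-v'\|_x .$$

With our convention, $V(y)=Q_0(y)-\Delta^-(y)$ whenever $y_0\ge1$, and $V(y)=Q_1(y)-\Delta^+(y)$ whenever $y_1\ge1$. For $x\in\Lambda$, (H1) allows us to use the first formula at $x+\xi^1$ and the second at $x+\xi^0$. With $\xi^0,\xi^1$ independent, this gives
$$\begin{aligned}
Q_1(x)&=c(x,1)+Ec(x+\xi^1,0)+EV(x+\xi^1+\xi^0)-E\Delta^-(x+\xi^1),\\
Q_0(x)&=c(x,0)+Ec(x+\xi^0,1)+EV(x+\xi^0+\xi^1)-E\Delta^+(x+\xi^0).
\end{aligned}$$
Subtraction yields (2.4). The norm of $\Delta$ is finite because $\Delta$ has polynomial growth. ∎

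**Remark 2.1.** If all the $h^j$ are nondecreasing, nothing is lost by forbidding idling. Attach the outcomes $B_i$ to the successive service slots of class $i$, and run a given idling policy on a fictitious copy of the system. Imitate its choice whenever possible, and otherwise serve any nonempty class. By induction each class has received at least as many slots as in the copy, so both lines are at most as long.

## III. THE STRUCTURE OF THE OPTIMAL POLICY

By (2.3), $\gamma$ is nondecreasing in $x_0$ when $h_0$ is convex, and nonincreasing in $x_1$ when $h_1$ is convex. We call $\gamma$ *monotone* if it has both properties.

**Lemma 3.1.** *On each quadrant $\Lambda_x$:*

*a) $\|\Delta_x[\gamma]-\Delta_x[\gamma']\|_x\le\|\gamma-\gamma'\|_x/(1-\kappa)$.*

*b) If $\gamma\ge\gamma'$, then $\Delta_x[\gamma]-\Delta_x[\gamma']\ge\gamma-\gamma'$.*

*c) If $\gamma$ is nondecreasing in coordinate 0, so is $\Delta_x-\gamma$. If $\gamma$ is nonincreasing in coordinate 1, so is $\Delta_x-\gamma$.*

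**Proof.** Part a) follows from the contraction property. The iterates of $v\mapsto\gamma+\Psi v$, started at 0, converge pointwise to $\Delta_x[\gamma]$. So $\gamma\ge\gamma'$ implies $\Delta_x[\gamma]\ge\Delta_x[\gamma']$, and one more use of (2.4) gives b).

For c), let $v$ be nondecreasing in $y_0$ on $\Lambda_x$. The extension of $v^+$ by zero is then nondecreasing in $y_0$ on all of $\mathbf Z^2$. The extension of $v^-$ is nonincreasing in $y_0$ on the half-plane $y_0\ge x_0$, and by (H1) a step $\xi^1$ does not leave this half-plane. Hence $\Psi v$ is nondecreasing in $y_0$. Applying this to the iterates and then to their limit proves the first claim. The second is symmetric. ∎

Consider the following properties of a stationary policy, required at all $x\in\Lambda$:
$$(\mathrm S_0)\quad f(x)>0\Rightarrow f(x+e_0)=1,\qquad\qquad(\mathrm S_1)\quad f(x)<1\Rightarrow f(x+e_1)=0 .$$
Property $(\mathrm S_i)$ says that class $i$ is served above a threshold that depends on the other line, with randomization only at the threshold. Together, the two properties describe a monotone switching curve.

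**Theorem 3.1.** *Suppose that some policy satisfies (1.2) from some initial state. Then there is a stationary policy $f$, constrained optimal from every initial state, with these properties.*

*i) $f$ satisfies $(\mathrm S_i)$ for each class $i$ such that $h^0_i,\dots,h^m_i$ are all convex.*

*ii) If $m=1$, then $f=qg+(1-q)g'$, where $q\in[0,1]$ is a constant and $g,g'$ are deterministic stationary policies that also satisfy i).*

**Proof.** For any policy $u$ and any $\omega_0,\dots,\omega_m\ge0$, Theorem 2.1 gives
$$\sum_j\omega_jC^j_n(u)\ge\min_f\sum_j\omega_jC^j(f).$$
The cost vectors of stationary policies form a compact convex set. By separation, some stationary $f$ has $C^j(f)\le C^j_n(u)$ for all $j$. Hence there is a constrained optimal stationary policy $f^*$.

To remove ties we introduce the cost $c^\circ(x,i):=x_i^2$. Its function $\gamma$ is
$$\gamma^\circ(x)=2x_0E\xi^1_0-2x_1E\xi^0_1+\text{const},$$
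which is strictly monotone in both coordinates. For $\varepsilon>0$, let $f_\varepsilon$ minimize $C^0+\varepsilon C^\circ$ among stationary policies with $C^j\le\alpha_j+\varepsilon$, $j\ge1$. This is a convex program in the cost vector, and $f^*$ is strictly feasible for it. So there are multipliers $\omega_j\ge0$ such that $f_\varepsilon$ minimizes the Lagrangian
$$C^0+\varepsilon C^\circ+\sum_{j\ge1}\omega_jC^j.\tag{3.1}$$

Let $\Delta$ correspond to (3.1). By (2.1),
$$f_\varepsilon=1\ \text{ where }\Delta>0,\qquad f_\varepsilon=0\ \text{ where }\Delta<0,\tag{3.2}$$
except at states that a cycle never visits. We redefine $f_\varepsilon$ at those states so that (3.2) holds everywhere. This changes no cost. If all the $h^j_i$ are convex, Lemma 3.1 c) shows that $\Delta$ is strictly monotone in $x_i$. Every policy obeying (3.2) then satisfies $(\mathrm S_i)$.

Let $f$ be a pointwise limit of $f_\varepsilon$ along a sequence $\varepsilon\to0$. It is feasible by continuity. It is optimal because $C^\circ$ is bounded and
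$$C^0(f_\varepsilon)+\varepsilon C^\circ(f_\varepsilon)\le C^0(f^*)+\varepsilon C^\circ(f^*).$$
Property $(\mathrm S_0)$ reads $f(x)(1-f(x+e_0))=0$, so it passes to the limit, and likewise $(\mathrm S_1)$. This proves i).

Now let $m=1$. The proof of Theorem 2.1 remains valid when only the actions allowed by (3.2) are available. Applied to the costs $\pm h^1$, it gives deterministic policies $g,g'$ obeying (3.2) with
$$C^1(g)\le C^1(f_\varepsilon)\le C^1(g').$$
As in [16], continuity provides a $q$ with $C^1(qg+(1-q)g')=C^1(f_\varepsilon)$. This mixture also minimizes (3.1), so it may replace $f_\varepsilon$. Passing to the limit in $(g,g',q)$ proves ii). ∎

We next show that, for convex costs, the decision at $x$ does not depend on the states below $x$. In particular, the axes have no influence on the switching curve. This is why no boundary value problem will appear in Section IV.

Let $i^*(y)$ be 0 if $\Delta(y)>0$ and 1 otherwise. The *reversed walk* jumps from $y$ to $y-\xi^{i^*(y)}$. Let $H_x(y)$ be the probability that, started from $y$, it visits $x$ before leaving $\Lambda_x$. Then $H_x(x)=1$, and $H_x$ depends only on the decisions at the states of $\Lambda_x\setminus\{x\}$.

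**Theorem 3.2.** *If $\gamma$ is monotone, then for every $x\in\Lambda$ the three numbers*
$$\Delta(x),\qquad\Delta_x(x),\qquad\sum_{y\in\Lambda_x}H_x(y)\gamma(y)\tag{3.3}$$
*are all positive, all zero, or all negative.*

**Proof.** Put $J(x):=\Delta_x(x)$. Translating the quadrants onto one another and using Lemma 3.1 b), we see that $J$ is monotone. By Lemma 3.1 c), so is $\Delta$.

Call $y\in\Lambda$ a *corner* if
$$\Delta^+=0\ \text{ on }\{z_0<y_0,\ z_1\ge y_1\},\qquad\Delta^-=0\ \text{ on }\{z_0\ge y_0,\ z_1<y_1\}.\tag{3.4}$$
By (H1), a step $\xi^0$ can leave $\Lambda_y$ only into the first set, and a step $\xi^1$ only into the second. So if $y$ is a corner, the restriction of $\Delta$ to $\Lambda_y$ solves (2.4) there. By uniqueness it equals $\Delta_y$, and $J(y)=\Delta(y)$.

If $\Delta(x)=0$, monotonicity makes $x$ a corner, and $J(x)=0$. If $\Delta(x)>0$, let $y=(y_0,x_1)$ with $y_0\ge1$ minimal such that $\Delta(y)>0$. By monotonicity $y$ is a corner, and $J(x)\ge J(y)>0$. The case $\Delta(x)<0$ is symmetric. Thus the first two numbers in (3.3) have the same sign.

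The same argument applies with $\Lambda_x$ in place of $\Lambda$. For $y\in\Lambda_x$ it shows that $\Delta_x(y)$ has the sign of $J(y)$, hence of $\Delta(y)$. Equation (2.4) therefore reads
$$\Delta_x(z)=\gamma(z)+\sum_{y\in\Lambda_x}P\big(y-\xi^{i^*(y)}=z\big)\Delta_x(y),\qquad z\in\Lambda_x.\tag{3.5}$$

One step of the reversed walk multiplies the mean of $e^{-w}$ by at most $\kappa$. Hence $H_x(y)\le e^{w(x)-w(y)}$, and the probability $r$ of returning from $x$ to $x$ within $\Lambda_x$ is at most $\kappa$. Multiply (3.5) by $H_x(z)$ and sum over $z$; the sums converge absolutely. On the right, the coefficient of $\Delta_x(y)$ is $H_x(y)$ for $y\ne x$ and $r$ for $y=x$. What remains is
$$(1-r)\Delta_x(x)=\sum_zH_x(z)\gamma(z).\qquad∎$$

Equation (2.4) does not require convexity. For example, if the constraint bounds the probability that line 0 exceeds a given level and the cost is $n_1$, Theorem 3.1 gives a threshold in line 1. In this problem it is optimal to stop protecting class 0 whenever either line is long.

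**Theorem 3.3.** *Let $m=1$, $h^0(n)=n_1$ and $h^1(n)=\mathbf 1(n_0>l)$ with $l\in\mathbf N$. If some policy meets the constraint strictly, then an optimal stationary policy serves class 1 at all but finitely many states of $\Lambda$.*

**Proof.** Strict feasibility allows $\varepsilon=0$ in (3.1) and (3.2). It suffices to show that $\Delta<0$ outside a finite set. The function $\gamma$ is bounded, does not depend on $x_1$, and equals $-\mu_1$ for $x_0>l+1$. Since $\Delta$ is nonincreasing in $x_1$, we have $\Delta\le K$ on $\{x_0\le l+1\}$ for some $K\ge0$.

Put $\psi(k):=(K-\mu_1(k-l-1))^+$ and $v(x):=(\Delta(x)-\psi(x_0))^+$. For $x_0>l+1$,
$$\Delta(x)\le-\mu_1+\psi(x_0-1)+Ev(x+\xi^0)\le\psi(x_0)+Ev(x+\xi^0).$$
So $v\le Ev(\cdot+\xi^0)$ on all of $\Lambda$, and taking norms gives $v=0$. Thus $\Delta$ is bounded above, and $\Delta\le0$ for $x_0\ge L$, for some $L>l$.

For $x_0>L$, equation (2.4) becomes $\Delta(x)=-\mu_1+E\Delta(x+\xi^1)$. Iterating $x_1$ times gives $\Delta(x)\le-\mu_1x_1$. For the other values of $x_0$,
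$$\Delta(x)\le\text{const}-E[\Delta^-(x+\xi^1);A_0\ge1].$$
Downward induction on $x_0$ and Fatou's lemma show that $\Delta(x)\to-\infty$ as $x_1\to\infty$. ∎

## IV. THE OPTIMAL SWITCHING LINE

Fix $a_0,a_1\ge0$, not both zero, and put $\ell(x):=a_0x_0-a_1x_1$. Properties (H1) and (H2) imply $E\xi^i_i<0$, so that
$$E\ell(\xi^0)<0<E\ell(\xi^1).$$
Let $S^0$ and $S^1$ be independent random walks from 0 with steps $\ell(\xi^0)$ and $-\ell(\xi^1)$. Both have negative drift and light-tailed steps, so their maxima $M_i:=\max_{k\ge0}S^i_k$ have exponential moments. Define
$$\theta(a):=EM_0-EM_1 .$$

We recall some fluctuation theory [8, Chapters XI, XII], [19]. Let $\beta_i$ be the law of $\ell(\xi^i)$.

- For the walk with step law $\beta_0$, let $\chi_0$ be the strict ascending ladder height measure and $\nu_0$ the weak descending one.
- For the walk with step law $\beta_1$, let $\chi_1$ be the strict descending ladder height measure and $\nu_1$ the weak ascending one.

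The mass $p_i$ of $\chi_i$ is less than 1. Writing convolutions as products, the Wiener–Hopf factorization is
$$1-\beta_i=(1-\chi_i)(1-\nu_i).\tag{4.1}$$
The laws of $M_0$ and $-M_1$ are $(1-p_i)\sum_{k\ge0}\chi_i^k$, for $i=0$ and $i=1$ respectively. Moreover,
$$EM_i=\sum_{k\ge1}k^{-1}E(S^i_k)^+.\tag{4.2}$$
The renewal measure $U_i:=\sum_{k\ge0}\nu_i^k$ gives mass $O(1+s)$ to $[-s,s]$. A measure $\beta$ acts on functions by $\beta v(s):=\int v(s+t)\beta(dt)$.

**Lemma 4.1.** *Let $\varphi:\mathbf R\to\mathbf R$ be nondecreasing and of polynomial growth, with $E\varphi(M_0-M_1)=0$. Put*
$$\Gamma(s):=\frac{E\varphi(s+M_0-M_1)}{(1-p_0)(1-p_1)},\qquad D_0:=U_0(1-\chi_1)\Gamma^+,\qquad D_1:=U_1(1-\chi_0)\Gamma^-.$$
*Then $D:=D_0-D_1$ has polynomial growth. Its positive part is $D_0$ and vanishes on $(-\infty,0]$. Its negative part is $D_1$ and vanishes on $[0,\infty)$. Furthermore,*
$$D=\varphi+\beta_0D^+-\beta_1D^-\quad\text{on }\mathbf R.\tag{4.3}$$

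**Proof.** The function $\Gamma$ is nondecreasing, has polynomial growth and vanishes at 0. So $\Gamma^+$ is nondecreasing and vanishes on $(-\infty,0]$. The measure $\chi_1$ has mass less than 1 and is carried by the negative half-line. Hence $(1-\chi_1)\Gamma^+$ is nonnegative and vanishes on $(-\infty,0]$.

Since $U_0$ is carried by $(-\infty,0]$, the function $D_0$ has the same two properties. It has polynomial growth by the bound on $U_0$. Symmetrically, $D_1$ is nonnegative, has polynomial growth and vanishes on $[0,\infty)$. Thus $D^+=D_0$ and $D^-=D_1$.

By construction $(1-\nu_0)D_0=(1-\chi_1)\Gamma^+$ and $(1-\nu_1)D_1=(1-\chi_0)\Gamma^-$. The $\chi_i$ have moments of all orders, so (4.1) may be applied to give
$$(1-\beta_0)D_0=(1-\chi_0)(1-\chi_1)\Gamma^+,\qquad(1-\beta_1)D_1=(1-\chi_0)(1-\chi_1)\Gamma^-.$$
The difference of the right-hand sides is $(1-\chi_0)(1-\chi_1)\Gamma$. By the formula for the laws of $M_0$ and $-M_1$, this equals $\varphi$, which proves (4.3). ∎

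**Theorem 4.1.** *Suppose that $\gamma=\varphi\circ\ell$ on $\Lambda_x$, where $\varphi$ is nondecreasing and of polynomial growth. Put*
$$G:=E\varphi(\ell(x)+M_0-M_1).$$
*Then $\Delta_x(x)$ has the sign of $G$, and $|\Delta_x(x)|\ge|G|$. If $\gamma$ is also monotone on $\Lambda$, then $\Delta(x)$ has the sign of $G$.*

**Proof.** Apply Lemma 4.1 to $s\mapsto\varphi(\ell(x)+s)-G$, and put $v(y):=D(\ell(y-x))$ on $\Lambda_x$. A step $\xi^0$ that leaves $\Lambda_x$ lands at a point $z$ with $\ell(z-x)\le0$, where $D^+$ vanishes. A step $\xi^1$ that leaves $\Lambda_x$ lands where $\ell(z-x)\ge0$ and $D^-$ vanishes.

Equation (4.3) therefore says that $v$ solves (2.4) with $\gamma-G$ in place of $\gamma$. Hence
$$\Delta_x[\gamma-G](x)=D(0)=0.$$
Lemma 3.1 b) gives the first assertion, and Theorem 3.2 the second. ∎

We can now solve the quadratic problem. For the cost (1.3), take $a_i=2\mu_id_i$ and put
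$$\sigma(x):=I_0(x_0)-I_1(x_1),$$
with $I_i$ given by (1.4). At least one of $\sigma(0,1)\le0$ and $\sigma(1,0)\ge0$ holds. After relabeling the classes we may assume the first.

**Theorem 4.2.** *For the cost (1.3), every stationary policy that serves class 0 where $\sigma>0$ and class 1 where $\sigma<0$, on $\Lambda$, is unconstrained optimal. Conversely, every optimal stationary policy does so at the states of positive equilibrium probability.*

*Let $g$ give static priority to class 1, and suppose $\sigma(0,1)\le0$. The minimal cost is*
$$C_{\min}=C(g)-\sum_{x\in\Lambda}\pi_g(x)D_0(\sigma(x)),\qquad D_0(s)=\frac{\int(s+t)^+\,[U_0(1-\chi_1)](dt)}{(1-p_0)(1-p_1)}.\tag{4.4}$$

**Proof.** By (2.3), $\gamma$ equals $\ell$ plus a constant. By (4.2), $\sigma=\gamma+\theta(a)$. Theorem 4.1 shows that $\Delta$ has the sign of $\sigma$, and (2.1) gives both statements about optimal policies.

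Apply Lemma 4.1 to $\varphi(s)=s-\theta(a)$. Then $\gamma=\varphi\circ\sigma$, and $D_0$ is the function in (4.4). We claim that $\Delta^+=D_0\circ\sigma$ on $\Lambda$.

If $\sigma\le0$ on the row $x_1=1$, both sides vanish. Otherwise let $y=(y_0,1)$ be the first point of $\Lambda$ on that row with $\sigma(y)>0$. Then $y$ is a corner, so $\Delta=\Delta_y$ on $\Lambda_y$. Moreover $\sigma\le0$ on the first set in (3.4); when $y_0=1$ this uses $\sigma(0,1)\le0$. On the second set, $\sigma\ge0$. So $D\circ\sigma$ solves (2.4) on $\Lambda_y$ and equals $\Delta$ there. On $\Lambda\setminus\Lambda_y$, both $\Delta^+$ and $D_0\circ\sigma$ vanish.

This proves the claim, and (4.4) is (2.1) applied to $g$. ∎

Formula (4.4) involves only one-dimensional ladder measures and the equilibrium law of the ordinary priority queue.

**Theorem 4.3.** *Suppose that all the $h^j_i$ are convex polynomials of degree at most two, and that (1.2) is feasible. Then the policy $f$ of Theorem 3.1 can be chosen so that, for some $(a_0,a_1,b)\ne0$ with $a_0,a_1\ge0$,*
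$$f(x)=1\ \text{ if }a_0x_0-a_1x_1+b>0,\qquad f(x)=0\ \text{ if }a_0x_0-a_1x_1+b<0.\tag{4.5}$$

*Suppose in addition that some policy meets all the constraints strictly. Put $h^\omega:=h^0+\sum_{j\ge1}\omega_jh^j$, and let $\omega\ge0$ maximize the concave function*
$$C_{\min}(h^\omega)-\sum_{j\ge1}\omega_j\alpha_j.\tag{4.6}$$
*Unless $h^\omega$ is linear, every constrained optimal stationary policy obeys the index rule (1.4) for $h^\omega$ at the states of positive equilibrium probability.*

**Proof.** The function $\gamma$ of the Lagrangian (3.1) is affine and strictly monotone. By Theorem 4.1 and (3.2), $f_\varepsilon$ has the form (4.5). Normalize its coefficient vector to length one, and pass to a subsequence along which this vector converges. A strict inequality for the limiting coefficients holds eventually along the subsequence, so the limit $f$ satisfies (4.5).

Under strict feasibility, convex duality shows that (4.6) has a maximizer and that every constrained optimal stationary policy minimizes the average of $h^\omega$. Theorem 4.2 then applies. ∎

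In the last case the line is determined by (4.4) and (4.6). Only the randomization at lattice points on the line remains to be fitted to the constraints, and we do not give it in closed form.

The same correction $\theta$ governs general convex costs.

**Corollary 4.1.** *Let $\gamma$ be monotone, let $x\in\Lambda$, and let $a_0,a_1\ge0$ be not both zero. If*
$$|\gamma(x)+\theta(a)|>\frac1{1-\kappa}\sum_{z\in\mathbf N^2}e^{-w(z)}\,\big|\gamma(x+z)-\gamma(x)-a_0z_0+a_1z_1\big|,\tag{4.7}$$
*then $\Delta(x)$ has the sign of $\gamma(x)+\theta(a)$.*

**Proof.** Put $\gamma'(x+z):=\gamma(x)+\ell(z)$. By Theorem 4.1, $\Delta_x[\gamma'](x)$ has the sign of $\gamma(x)+\theta(a)$ and at least its modulus. By Lemma 3.1 a), it differs from $\Delta_x[\gamma](x)$ by at most the right side of (4.7). Theorem 3.2 completes the proof. ∎

For convex polynomial costs of degree at least two, take $a_i=|\gamma(x+e_i)-\gamma(x)|$. The right side of (4.7) is then $O(a_0/x_0+a_1/x_1)$. When both lines are long, this is a vanishing fraction of $a_0+a_1$, the scale on which $\gamma$ changes between neighboring states.

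**Example.** Let $A_0,A_1$ be independent and geometric, as in [16, Section IV], and let $\mu_0d_0=\mu_1d_1$. The steps of $S^0/a_0$ are distributed as $Z:=A_0-B_0-A_1$, and
$$E(1+s)^Z=\frac{1+(1-\mu_0)s}{(1-\lambda_0s)(1+(1+\lambda_1)s)}.$$
This equals 1 at $s^*=(\mu_0+\lambda_1-\lambda_0)/(\lambda_0(1+\lambda_1))$. By lack of memory, an ascending ladder height is distributed as $1+A_0$ when it exists. So $p_0(1+s^*)=1-\lambda_0s^*$, and
$$EM_0/a_0=p_0(1+\lambda_0)/(1-p_0)=1/s^*-\lambda_0.$$
The optimal policy therefore serves the nonempty class with the larger value of
$$n_i+\frac{b_i}{2d_i}+\frac{\lambda_i(1+\lambda_{1-i})}{\mu_i+\lambda_{1-i}-\lambda_i}.\tag{4.8}$$

## V. OTHER SERVICE MECHANISMS AND DELAY COSTS

The proofs of Theorems 3.1, 3.2 and 4.1, and of (4.5), use only (H1)–(H3) and the shape of $\gamma$. We verify these for three more models.

**The preemptive M/M/1 queue.** This is the model of [2], [3], [18]. Uniformize at a rate $\eta\ge\lambda_0+\lambda_1+\max_i\mu_i$. Then $\xi^i$ equals $e_0$, $e_1$ or $-e_i$ with probabilities $\lambda_0/\eta$, $\lambda_1/\eta$ and $\mu_i/\eta$, and is 0 otherwise. Properties (H1)–(H3) hold as before, and
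$$\eta\gamma(x)=\mu_0\partial h_0(x_0)-\mu_1\partial h_1(x_1).$$
So for quadratic costs the optimal curve is again the line $\gamma+\theta=0$. When $\mu_0d_0=\mu_1d_1$ the maxima are geometric, and the index of class $i$ is
$$n_i+\frac{b_i}{2d_i}+\frac{\lambda_i}{\mu_i+\lambda_{1-i}-\lambda_i}.\tag{5.1}$$
The generalized *cμ rule* omits the last term. The Whittle index [3] replaces it by $\lambda_i/(\mu_i-\lambda_i)$. Table 1 shows that both can be far from the optimal line.

| $\lambda_0$ | $\lambda_1$ | generalized *cμ* | optimal | Whittle |
|---|---|---|---|---|
| 0.6 | 0.3 | 0 | 0.63 | 1.07 |
| 0.9 | 0.09 | 0 | 4.69 | 8.90 |
| 0.99 | 0.009 | 0 | 52.10 | 98.99 |

**Table 1.** The offset $t$ in the rule "serve class 0 if $n_0+t>n_1$", for $\mu_0=\mu_1=1$ and $h(n)=n_0^2+n_1^2$.

**Nonpreemptive service.** Index heuristics for this case were studied in [9]. Let a class-$i$ service take $T_i\ge1$ uninterrupted slots. The law of $T_i$ is arbitrary, with an exponential moment, and $\rho=\sum_i\lambda_iET_i<1$. Write $A[t]$ for the arrivals in $t$ slots.

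One step is now one service, so $\xi^i=A[T_i]-e_i$ and $c(x,i)=E\sum_{0\le t<T_i}h(x+A[t])$. The workload again gives (H2) and (H3). Cycle lengths, counted in slots, still have bounded second moments, so Theorem 2.1 applies with $\pi_f$ counting decision epochs. With $T_0,T_1$ independent,
$$\gamma(x)=E\sum_{t=T_0}^{T_0+T_1-1}\partial h_0(x_0+A_0[t])-E\sum_{t=T_1}^{T_0+T_1-1}\partial h_1(x_1+A_1[t]).$$
This is monotone for convex costs. For (1.3) it is affine with $a_i=2d_iET_{1-i}$, and the line $\gamma+\theta(a)=0$ is optimal among nonidling nonpreemptive policies.

**Delay costs.** Return to geometric services and start from an empty system. Suppose that the two arrival streams are independent and that each $A_i(t)$ is geometric or Bernoulli. A class-$i$ customer who leaves $k$ slots after its arrival slot costs $F_i(k)$, where $F_i$ has polynomial growth. The objective and the constraints are long-run averages of such costs per slot.

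A *head-of-line policy* is nonidling and serves each class in order of arrival. It observes only which classes are nonempty and the ages $x_0,x_1$ of their oldest customers, now and in the past. The nondecreasing index policies of [10] are of this kind.

**Theorem 5.1.** *Under these assumptions, and among head-of-line policies, Theorem 3.1 and (4.5) hold with ages in place of line lengths and delay costs in place of holding costs.*

*Suppose that there is no constraint and that $\mu_i(F_i(k+1)-F_i(k))=a_ik+b_i$, with $a_0\ge a_1\ge0$ and $a_0>0$. When both classes are present, it is optimal among head-of-line policies to serve class 0 exactly when*
$$a_0x_0+b_0+EM_0>a_1x_1+b_1.\tag{5.2}$$
*Here $M_0$ is the maximum of the walk with steps $a_0-a_1-a_0B_0G_0$, and $G_i$ is the gap between the arrival slots of two successive class-$i$ customers.*

**Proof.** As in [15], let $X_i(t)$ be $t$ minus the arrival slot of the first class-$i$ customer who has not yet left. It is nonpositive exactly when class $i$ is empty. The gaps $G_i$ are i.i.d. and geometric with mean $1/\lambda_i$. A head-of-line policy has no information on the gaps behind the oldest customers. So $X$ is a controlled walk with
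$$\xi^0=(1-B_0G_0,\,1),\qquad\xi^1=(1,\,1-B_1G_1),\qquad c(x,i)=\mu_iF_i(x_i).$$

Property (H1) is clear. The form $\sum_i\lambda_ix_i/\mu_i$ has drift $\rho-1$ under both actions, which gives (H2). At an empty slot the future arrivals are independent of the observed past, and the cycles are those of the queue, which gives (H3). Finally,
$$\gamma(x)=\mu_0\big(F_0(x_0+1)-F_0(x_0)\big)-\mu_1\big(F_1(x_1+1)-F_1(x_1)\big).$$
This is monotone for convex $F_i$ and affine for quadratic $F_i$, so the earlier proofs apply. In the last case $\ell(\xi^1)=a_0-a_1+a_1B_1G_1\ge0$. Hence $M_1=0$, and Theorem 4.1 gives (5.2). ∎

**Remark 5.1.** Rule (5.2) is Kleinrock's delay dependent discipline [14], with a computed head start for one class. If instead $F_1$ is linear and $F_0$ is any convex function of polynomial growth, Theorem 4.1 with $a=(1,0)$ gives the discrete-time form of the rule of [10].

## APPENDIX

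An *index rule* is a policy obtained from a fixed ordering of the pairs $(i,n_i)$. We show that with three classes and convex costs of degree at most two, there may be no optimal index rule.

Let $\mu_0=\mu_1=\mu_2=1$ and let $p>0$ be small. The arrival vector equals $(1,0,1)$ with probability $p$. It equals $(1,1,0)$ and $(1,1,1)$ with probability $p^2$ each, and 0 otherwise. The marginal costs are
$$\partial h_0(n)=2n,\qquad\partial h_1(n)=2+5p/2,\qquad\partial h_2(n)=2n-1 .$$

The estimates of Theorem 2.1 hold in three dimensions, uniformly for small $p$. So $V$ converges pointwise, as $p\to0$, to its value without arrivals. Without arrivals, the total cost is the sum over customers of marginal cost times completion time. It is minimized by serving in decreasing order of marginal cost.

Put $R_i:=Q_i-V$. The computation in Theorem 2.2 gives
$$Q_1(x)-Q_0(x)=E\big[\partial h_0(x_0+A_0)-\partial h_1(x_1+A_1)+R_1(x-e_0+A)-R_0(x-e_1+A)\big].$$
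Take $x=(1,1,k)$ with $k\in\{0,1\}$.

- On $\{A=0\}$ both terms $R_i$ vanish for small $p$, because the actions concerned are strictly best at $p=0$. The bracket equals $-5p/2$.
- On $\{A=(1,0,1)\}$ the bracket tends to $2+R_1(1,1,k+1)-R_0(2,0,k+1)$, evaluated at $p=0$. The last term is zero, since 4 is the largest marginal cost. The middle term equals $k$: it is the loss from serving a customer of marginal cost 2 before $k$ customers of marginal cost 3.
- The other arrivals contribute $O(p^2)$.

Hence
$$Q_1(1,1,k)-Q_0(1,1,k)=p\,(k-\tfrac12)+o(p).$$
Serving class 2 at $(1,1,1)$ is strictly worse already at $p=0$. So for small $p$ the only optimal action is class 1 at $(1,1,0)$ and class 0 at $(1,1,1)$. Both states begin a busy period with positive probability. By (2.2), every optimal stationary policy takes these two actions, and no index rule does.
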